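# Craig Interpolation Characterizes Distributed Knowledge among Boolean Combinations of Conjunctive Queries over S5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epistemic logics with distributed knowledge have the Craig interpolation property, also when the empty group is admitted as a global modality. This paper asks which other ways of combining the agents' accessibility relations share this property. We consider all operations defined by Boolean combinations of conjunctive queries, for finitely many agents. Over $\mathbf{S5}$, we prove that the expansion of epistemic logic by a set of such operations has Craig interpolation if and only if each operation is a finite union of compositions of distributed-knowledge relations that are themselves in the language. Distributed knowledge with the global modality is therefore the greatest such language with interpolation. Over $\mathbf{K45}$ and $\mathbf{KD45}$, we determine the greatest language with interpolation among those that contain the global modality and use only existential positive operations. It is strictly more expressive than distributed belief with the global modality.

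## 1 Introduction

The distributed knowledge $D_G$ of a group $G$ is the box of the relation $R_G=\bigcap_{a\in G}R_a$ [8]. Intersection is one of many ways to combine accessibility relations. A group may keep the states that a majority of its members consider possible. The relation $R_a\setminus R_b$ collects the states that $a$ would rule out by consulting $b$. The relation $R_a\cap(R_b\circ R_c)$ pools the information of $a$ with what $b$ knows that $c$ knows. Each of these relations gives a normal modality.

Craig interpolation for several logics of distributed knowledge was proved by Murai and Sano [13]. Murai, Liu and Sano [12] derive it from analytic cut for $\mathbf{K45}$, $\mathbf{KD45}$ and $\mathbf{S5}$, with conditions on both variables and agents, and they report a model-theoretic proof by Umemura. They also show that it persists when $D_\emptyset$ is added as the global modality. Uniform versions are studied in [14, 15]. By contrast, many expansions of modal logic lack interpolation. Marx and Areces [11] exhibit failures in combined modal logics. Ten Cate [5] shows that first-order logic is the least extension of modal logic with the difference operator that has interpolation, and ten Cate and Comer [6] obtain results of the same kind for decidable first-order fragments. In view of [5], the authors of [12] regard interpolation as evidence that distributed knowledge is a well-behaved expansion.

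We ask the converse question: *does interpolation single out distributed knowledge?* To our knowledge this has not been considered. We answer it over $\mathbf{S5}$ for *query operations*, that is, Boolean combinations of conjunctive queries with equality. These include the examples above, the difference operator, and all Boolean combinations of terms built from union, intersection and composition. Our results are as follows.

1. Over $\mathbf{S5}$, a set $\mathcal O$ of query operations containing the $R_a$ has Craig interpolation exactly when each of its members is a finite union of compositions of relations $R_G\in\mathcal O$, where $G$ may be empty (Theorem 5.2). For instance, the majority operation on three agents requires $D_G$ for all three pairs.
2. Over $\mathbf{S5}$, adding to distributed knowledge a query operation that is not a finite union of compositions of relations $R_G$ destroys interpolation. No further boxes for isomorphism-invariant relations restore it (Theorem 4.7).
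3. Over $\mathbf{K45}$ and $\mathbf{KD45}$, for existential positive operations and in the presence of the global modality, there is again a greatest language with interpolation, and it properly extends the one in [12] (Theorem 6.1).

The sufficiency of our condition follows by the standard method of bisimulation products [10]. The new part is its necessity, for which we analyse the cores of conjunctive queries [7]. Cycles in queries are a known obstacle to modal expressibility (see [9]). We turn a cyclic core into a failure of interpolation by adapting the Tseitin-style equations that Atserias and Kolaitis [1] attach to cyclic hypergraphs, with a twist in the manner of [4]. For non-monotone operations we also generalize the familiar counting counterexamples (cf. [5, 11]).

Section 2 introduces the languages and the combinatorial notions. Section 3 proves interpolation for families of groups, and Section 4 constructs the counterexamples. Section 5 contains the characterization, Section 6 treats belief, and Section 7 lists open problems.

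## 2 Preliminaries

Fix a finite non-empty set $\mathsf{Ag}$ of agents and countably many propositional variables. Until Section 6, a *frame* is a structure $(W,(R_a)_{a\in\mathsf{Ag}})$ in which each $R_a$ is an equivalence relation. We put $R_G=\bigcap_{a\in G}R_a$, so that $R_\emptyset=W\times W$. For a word $\sigma=G_1\dots G_m$ of subsets of $\mathsf{Ag}$, let $R_\sigma=R_{G_1}\circ\dots\circ R_{G_m}$, composed from left to right. The empty word gives equality. Products of frames are formed componentwise, and subframes are induced.

**Definition 2.1.** An *operation* $\alpha$ assigns a binary relation to each frame, invariantly under isomorphisms. A *signature* $\mathcal O$ is a set of operations containing every $R_a$. The modal language $L(\mathcal O)$ has a box $[\alpha]$, with dual $\langle\alpha\rangle$, for each $\alpha\in\mathcal O$. We write $\Box_a$ for $[R_a]$. If $\mathcal G\subseteq\mathcal P(\mathsf{Ag})$ contains the singletons, $L_{\mathcal G}$ denotes $L(\{R_G\mid G\in\mathcal G\})$.

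The two languages of [12] are obtained for $\mathcal G=\mathcal P(\mathsf{Ag})\setminus\{\emptyset\}$ and $\mathcal G=\mathcal P(\mathsf{Ag})$. An operation *depends on* $a$ if it takes different values on two frames that differ only in $R_a$. The *agents of* a formula are those on which some operation in it depends. In particular, $R_G$ depends exactly on the members of $G$.

**Definition 2.2.** A language has the *Craig interpolation property* (CIP) if for each valid implication $\varphi\to\psi$ in it there is a formula $\chi$ of the language, containing only variables common to $\varphi$ and $\psi$, such that $\varphi\to\chi$ and $\chi\to\psi$ are valid. It has *agent interpolation* if $\chi$ can also be chosen with only common agents.

To refute the CIP, we give jointly unsatisfiable formulas $\varphi_0,\varphi_1$ and pointed models of them linked by a relation that preserves the common variables and is a bisimulation for every $\alpha\in\mathcal O$. Then $\varphi_0\to\neg\varphi_1$ has no interpolant.

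A *pattern* is a frame with two distinguished points $x,y$, possibly equal. We write $K\to K'$ if there is a homomorphism of patterns, and then say that $K'$ is *above* $K$. A *core* is a finite pattern all of whose endomorphisms are automorphisms. Every finite pattern is homomorphically equivalent to a core, which is unique up to isomorphism.

A *conjunctive query* is a formula with free variables among $x,y$, built from atoms $R_a(z,z')$ and $z=z'$ by $\wedge$ and $\exists$. Identify its equated variables, close its relations to equivalence relations, and take the core $K$. The query then holds of $(u,v)$ in a frame $F$ exactly when $K\to(F,u,v)$ [7].

**Definition 2.3.** A *query operation* $\alpha$ is one defined by a Boolean combination of conjunctive queries. Fix such a definition. The *types* of $\alpha$ are the cores of all conjunctions of the queries occurring in it, including the empty conjunction. The type $\mathrm{tp}(u,v)$ of a pair in a frame is the core of the conjunction of those queries that it satisfies. A type is *true* if $\alpha$ holds of its distinguished pair, and *false* otherwise. A *generator* of $\alpha$ is a minimal true type.

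There are finitely many types, and $\to$ partially orders them. The type of $(u,v)$ is the greatest type mapping to $(F,u,v)$, and it is true exactly when $\alpha$ holds of $(u,v)$. Hence, if no false type is above a generator, $\alpha$ is the union of the queries given by its generators.

**Definition 2.4.** The *path* with word $G_1\dots G_m$ has points $0,\dots,m$, distinguished points $0$ and $m$, and $R_a$ generated by the pairs $(j-1,j)$ with $a\in G_j$. Its query is $R_{G_1\dots G_m}$, and the $G_j$ are its *labels*. It is *reduced* if consecutive labels are incomparable under inclusion. We write $K_G$ for the path with the single label $G$.

A *class* of a frame is an $R_a$-equivalence class, tagged with its agent $a$. A *join tree* is a tree on the points of the frame in which every class is connected. A finite frame is *acyclic* if it has a join tree, and *cyclic* otherwise.

In a join tree, sending each point to the nearest point of a fixed path is a homomorphism. Indeed, a class meeting the path is mapped into itself, and any other class is mapped to one point.

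**Lemma 2.5.** *Every core is connected or is $K_\emptyset$. Every acyclic core is a reduced path.*

*Proof.* If $x$ and $y$ lie in different components, map the component of $y$ to $y$ and everything else to $x$. Otherwise, fix their component and map everything else to $x$. These endomorphisms must be bijective, which gives the first claim.

An acyclic core retracts onto the path from $x$ to $y$ in its join tree, so it equals that path. Its classes are intervals, so it is a path in the sense of Definition 2.4. If $G_j\subseteq G_{j+1}$, moving $j$ to $j+1$ is a non-injective endomorphism. If $G_{j+1}\subseteq G_j$, so is moving $j$ to $j-1$. ∎

For a set $S$ of classes, the *trace* $\mathrm{tr}(k)$ of a point $k$ is the set of members of $S$ containing $k$. A trace is *maximal* if it is not properly included in another trace.

**Lemma 2.6.** *A finite cyclic frame has a set $S$ of classes and an integer $r\ge2$ such that there are at least three maximal traces and every member of $S$ belongs to exactly $r$ of them.*

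*Proof.* Consider the hypergraph whose vertices are the classes, with one hyperedge for each point, consisting of the classes containing it. Two vertices are adjacent if they share a hyperedge. By [2], a finite hypergraph has a join tree if and only if it has no chordless cycle of length at least four and every clique lies in a hyperedge. Repeated or empty hyperedges can be attached as leaves and make no difference.

If there is such a cycle, let $S$ be its vertex set. The maximal traces are its edges, and $r=2$. Otherwise, let $S$ be a minimal clique lying in no hyperedge. Then $|S|\ge3$, the maximal traces are the subsets of size $|S|-1$, and $r=|S|-1$. ∎

## 3 Interpolation for Families of Groups

This section extends the interpolation theorem of [12] for $\mathbf{S5}$ to arbitrary families of groups, by the method of [10].

**Proposition 3.1.** *Every $L_{\mathcal G}$ has the CIP. It has agent interpolation if and only if $\mathcal G$ is closed under non-empty subsets.*

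*Proof.* Suppose that $\varphi_0\to\neg\varphi_1$ has no interpolant. We show that $\varphi_0\wedge\varphi_1$ is satisfiable. For the CIP, put $A_0=A_1=\mathsf{Ag}$. For agent interpolation, assume the closure condition and let $A_i$ be the set of agents of $\varphi_i$. Let $L_0$ be the language with the common variables and the groups $G\in\mathcal G$ included in $A_0\cap A_1$.

By compactness there are pointed models $(M_i,w_i)\models\varphi_i$ that agree on $L_0$. We may take them $\omega$-saturated. Agreement on $L_0$ is then a bisimulation $Z$ for the operations of $L_0$ [3, Chapter 2]. If $\emptyset\in\mathcal G$, both projections of $Z$ are onto. Otherwise truth is invariant under disjoint unions, and we make the projections onto by taking for both $M_0$ and $M_1$ one $\omega$-saturated elementary extension of their disjoint union.

Define a frame on $Z$ by
$$(u_0,u_1)R_a(v_0,v_1)\quad\text{iff}\quad u_iR_av_i\text{ for each }i\text{ with }a\in A_i.$$
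Interpret the variables of $\varphi_i$ through the $i$-th projection. The two prescriptions agree on common variables.

Let $G\in\mathcal G$ with $G\subseteq A_0$. In the new frame, $R_G$ holds exactly when $u_0R_Gv_0$ and $u_1R_{G\cap A_1}v_1$. The group $G\cap A_1$ is empty or occurs in $L_0$. Hence, if $u_0Zu_1$ and $u_0R_Gv_0$, there is $v_1$ with $v_0Zv_1$ and $u_1R_{G\cap A_1}v_1$. So the first projection is a bounded morphism for the operations of $\varphi_0$. By symmetry, $(w_0,w_1)$ satisfies both formulas.

For the converse, let $\emptyset\ne H\subsetneq G$ with $G\in\mathcal G$ and $H\notin\mathcal G$, and fix $b\in H$. The formulas
$$\neg p\wedge\langle R_G\rangle p\qquad\text{and}\qquad\bigwedge_{a\in H}\Box_aq_a\wedge\Box_b\Big(\bigwedge_{a\in H}q_a\to\neg p\Big)$$
are jointly unsatisfiable. The first holds in a two-point model with universal relations. For the second, take $\{0,1\}^H$, let $R_a$ be agreement on coordinate $a$ for $a\in H$, and let the other relations be universal. Let $q_a$ say that coordinate $a$ is $0$, and let $p$ say that the sum of the coordinates is odd. The second formula holds at the zero vector.

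Agreement on $p$ is a bisimulation between these models for every $R_J$ with $J\subsetneq H$, since both values of $p$ are always reachable. An agent interpolant could use only such groups, so none exists. ∎

## 4 Failure of Interpolation

In this section $\mathcal O$ is a signature of *arbitrary* operations, and $\alpha\in\mathcal O$ is a query operation. Types are those of $\alpha$ unless stated otherwise.

Call a relation $Z$ between two models on the same frame *homogeneous* if the following holds for $Z$ and for its converse: whenever $uZv$, for every point $u'$ there is an automorphism $\pi$ of the frame with $\pi(u)=v$ and $u'Z\pi(u')$. Automorphisms preserve all operations, so a homogeneous relation is a bisimulation for every operation.

We use two auxiliary frames. The frame $Y$ has domain $\mathbb Z^{\mathsf{Ag}}$, and $R_a$ is agreement on coordinate $a$. The frame $T$ is the tree in which every node has exactly one incident edge labelled $G$ for each $G\subseteq\mathsf{Ag}$, with $R_a$ generated by the edges whose labels contain $a$. Fix a node $t_0$ of $T$.

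**Lemma 4.1.** *Let $P$ be a reduced path with word $\sigma$, let $uR_\sigma v$ in a frame $F$, and let $t'$ be the node of $T$ reached from $t$ along $\sigma$. Then $(F\times T,(u,t),(v,t'))$ is homomorphically equivalent to $P$.*

*Proof.* The pattern $P$ maps to both factors and hence to the product. Consecutive letters of $\sigma$ differ, so the walk from $t$ to $t'$ is a copy of $P$ in the join tree $T$. Project to $T$ and retract onto this copy. ∎

A group $G$ is *available* if some query operation $\beta_G\in\mathcal O$ has $K_G$ as its only generator. In that case $\beta_G\subseteq R_G$. For a word $\sigma=G_1\dots G_m$ of available groups, put
$$\blacklozenge_\sigma\chi:=\langle\beta_{G_1}\rangle\langle\beta_{G_1}\rangle\cdots\langle\beta_{G_m}\rangle\langle\beta_{G_m}\rangle\chi.$$
This operator has two properties.

- (D1) If $\blacklozenge_\sigma\chi$ holds at $u$, then $\chi$ holds at some $v$ with $uR_\sigma v$.
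- (D2) In a model on $F\times T$, if $uR_\sigma v$ in $F$ and $\chi$ holds at $(v,t)$, then $\blacklozenge_\sigma\chi$ holds at $(u,t)$.

The first follows from $\beta_G\subseteq R_G$. For the second, cross the $G_j$-edge at $t$ and return, applying Lemma 4.1 to both steps.

For a finite frame $B$, take variables $s_z$ for $z\in B$. Let $\mathrm{lab}_B$ say that exactly one $s_z$ holds and that $s_z\to\Box_a\bigvee_{zR_az'}s_{z'}$ for all $z$ and $a$. At a point $u$ satisfying $\mathrm{lab}_B$, let $\lambda(u)$ be the $z$ for which $s_z$ holds. Let $d$ be the greatest size of a type of $\alpha$. Distances are measured along $\bigcup_aR_a$.

**Lemma 4.2.** *Suppose that, in a model $N$, the formula $\mathrm{lab}_B$ holds at $v$ and at all points within distance $d$ of $u$. Let $K=\mathrm{tp}(u,v)$. For every $g:K\to(N,u,v)$, the map $\lambda g$ is a homomorphism to $(B,\lambda(u),\lambda(v))$. Given a homomorphism $f$ from this pattern to $K$, we can choose $g$ so that $f\lambda g$ is the identity.*

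*Proof.* By Lemma 2.5, $\mathrm{lab}_B$ holds on the image of $g$, which gives the first claim. Since $K$ is a core, $f\lambda g$ is an automorphism. Precompose $g$ with its inverse. ∎

In each construction below, $\boxtimes\chi$ abbreviates the conjunction of all formulas $[\gamma_1]\cdots[\gamma_j]\chi$ with $0\le j\le d+d'$. Here the $\gamma_i$ range over $\alpha$, the $R_a$ and the $\beta_G$, and $d'$ is the greatest length of a string of diamonds displayed in the construction. Thus Lemma 4.2 applies to all points produced by these diamonds.

Call a false type $K$ *critical* if it is minimal among the false types above some generator $P$ that is a path with available labels.

**Lemma 4.3.** *If $\alpha$ has a cyclic type $K$ that is a generator or is critical, then $L(\mathcal O)$ lacks the CIP.*

*Proof.* Let $o$ be a new variable. If $K$ is a generator, put $\eta:=\langle\alpha\rangle o$. If $K$ is critical above $P$, with word $\sigma$, put $\eta:=\blacklozenge_\sigma o\wedge[\alpha]\neg o$. Define
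$$\theta:=s_x\wedge\eta\wedge\boxtimes\big(\mathrm{lab}_K\wedge(o\to s_y)\big).$$

Suppose $N,w\models\theta$, and let $v$ be the $o$-point given by $\eta$. Lemma 4.2 gives $\mathrm{tp}(w,v)\to K$. In the first case this type is true. In the second it is false and, by (D1), above $P$. In both cases minimality gives $\mathrm{tp}(w,v)=K$. By Lemma 4.2 again,

$$\text{there is a homomorphism }g:K\to N\text{ with }g(x)=w\text{ and }g(k)\models s_k\text{ for all }k.\tag{$*$}$$

*The formulas.* Take $S$ and $r$ from Lemma 2.6, and choose a maximal trace $\tau\ne\mathrm{tr}(x)$. Let $A_k$ be the set of agents $a$ such that the $a$-class of $k$ is in $S$. A *register* is a block of variables coding a value in $\mathbb Z_r$ through exclusive and exhaustive Boolean formulas. Take disjoint registers $p$ and $q_a^\varepsilon$, for $a\in\mathsf{Ag}$ and $\varepsilon\in\{0,1\}$. Let $\chi_\varepsilon$ be the conjunction of

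- $(q_a^\varepsilon=c)\to\Box_a(q_a^\varepsilon=c)$, for all $a$ and all $c\in\mathbb Z_r$;
- $s_k\to\big(p=\sum_{a\in A_k}q^\varepsilon_a+\varepsilon\delta_k\big)$, for all $k$ with maximal trace.

Here $\delta_k=1$ if $\mathrm{tr}(k)=\tau$, and $\delta_k=0$ otherwise. Put $\varphi_0:=\theta\wedge\boxtimes\chi_0$ and $\varphi_1:=\boxtimes\chi_1$.

Suppose both hold at $w$, and take $g$ from $(*)$. For each $a$-class $C\in S$, the value of $q_a^\varepsilon$ is constant on $g(C)$. Choose one point $k$ for each maximal trace, and add the values of $p$ at the points $g(k)$. Each class in $S$ contributes $r$ times, so $\chi_\varepsilon$ makes the sum equal to $\varepsilon$. It cannot be both $0$ and $1$. Hence $\varphi_0\wedge\varphi_1$ is unsatisfiable.

*The models.* Both models have frame $K\times Y\times T$. At a point $(k,i,t)$ of $M_\varepsilon$, the label is $k$, the register $q_a^\varepsilon$ has value $i_a\bmod r$, and $p$ has value
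$$p_\varepsilon(k,i)=\begin{cases}\sum_{a\in A_k}i_a+\varepsilon\delta_k\pmod r&\text{if }\mathrm{tr}(k)\text{ is maximal},\\0&\text{otherwise.}\end{cases}$$
Let $o$ hold only at $(y,0,t_0)$, and put $w=(x,0,t_0)$. The pair of these two points has type $K$. Using (D2) in the critical case, we get $M_\varepsilon,w\models\varphi_\varepsilon$.

Let $Z$ relate $(k,i,t)$ in $M_0$ to $(k,j,t)$ in $M_1$ when $p_0(k,i)=p_1(k,j)$. It preserves the common variables, and $wZw$ because $\mathrm{tr}(x)\neq\tau$. We show that $Z$ is homogeneous.

Any choice of a permutation $\pi_C$ of $\mathbb Z$ for each class $C$ of $K$ gives an automorphism $\pi$: at $(k,i,t)$, apply to $i_a$ the permutation of the $a$-class of $k$. Let $(k,i,t)Z(k,j,t)$, and fix a point $(k',i',t')$. Require $\pi_C(i_a)=j_a$ whenever $C$ is the $a$-class of $k$. There are three cases.

- If $\mathrm{tr}(k')$ is not maximal, then $p$ is $0$ over $k'$ in both models, and any such $\pi$ works.
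- Suppose $\mathrm{tr}(k')$ is maximal and contains an $a$-class $C$ with $k\notin C$ or $i'_a\ne i_a$. Then $\pi_C(i'_a)$ can be chosen in any residue class. We can therefore give $p$ the required value at $\pi(k',i',t')$.
- Otherwise $\mathrm{tr}(k')$ is maximal and included in $\mathrm{tr}(k)$, so the two are equal, and $i,i'$ agree on $A_k$. Then $p_0(k',i')=p_0(k,i)=p_1(k,j)$, which is the value of $p$ at $\pi(k',i',t')$ in $M_1$.

The argument for the converse of $Z$ is the same. ∎

For acyclic critical types we need copies of a path that can be connected by a weaker path while remaining separate for the original one. Let $I=\{1,\dots,5\}$.

**Lemma 4.4.** *Let $P$ be a path and $K$ a reduced path with points $0,\dots,n$, such that $P\to K$ and $K\not\to P$. There are a finite frame $B$, a homomorphism $f:B\to K$, distinct points $h$ and $k_i$ $(k\in K,\ i\in I)$ with $f(k_i)=k$, and words $\sigma,\rho$ such that:*

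1. *$\sigma\rho$ arises from the word of $P$ by repeating letters, and $0_i\,R_\sigma\,h\,R_\rho\,n_i$ for all $i$;*
2. *$k\mapsto k_i$ is the unique homomorphism $g:K\to B$ with $fg=\mathrm{id}$ and $g(n)=n_i$;*
3. *every point other than $h$ carries a subscript in $I$, and permuting the subscripts gives automorphisms that preserve $f$.*

*Proof.* Let $K$ have word $H_1\dots H_n$. Under a homomorphism $P\to K$, the first edge of $P$ that reaches a point $\ge j$ has a label $G'_j\subseteq H_j$. Repeating a letter does not change the query of a path. So we may write the word of $P$ as
$$W_0\,G'_1\,W_1\cdots G'_n\,W_n,$$
where $W_j$ begins with $G'_j$ for $j\ge1$.

Say that $W_\ell$ *splits* if $W_\ell=UV$, where all letters of $U$ include $H_\ell$ and all letters of $V$ include $H_{\ell+1}$. Here $U$ must be empty if $\ell=0$, and $V$ must be empty if $\ell=n$. Suppose every $W_\ell$ splits. For $j\ge1$, the first letter $G'_j$ of $W_j$ cannot lie in $V$, because $K$ is reduced. Hence $G_j'=H_j$. The whole word then consists of $n$ blocks, with all letters of the $j$-th block including $H_j$. This gives $K\to P$, a contradiction.

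Fix $\ell$ such that $W_\ell$ does not split. We claim that one of the following holds.

- **(I)** A letter $X$ of $W_\ell$ is disjoint from a set $E$, where $E=\emptyset$ if $n=0$, and otherwise $E=\{a\}$ for an agent $a$ in the label of every edge of $K$ at $\ell$.
- **(II)** We have $0<\ell<n$, and there are $a\in H_\ell\setminus H_{\ell+1}$ and $b\in H_{\ell+1}\setminus H_\ell$ such that a letter $X\not\ni a$ occurs in $W_\ell$ no later than a letter $X'\not\ni b$. In this case put $E=\{a,b\}$.

If $\ell\in\{0,n\}$, then (I) is immediate. Otherwise, let $X$ be the first letter of $W_\ell$ not including $H_\ell$. Some letter $X'$ at or after it does not include $H_{\ell+1}$. Pick $a\in H_\ell\setminus X$ and $b\in H_{\ell+1}\setminus X'$. If one of these agents belongs to both labels, (I) holds for it. If neither does, (II) holds.

*The frame.* The points of $B$ are the $k_i$, the point $h$, and, in case (II), further points $\mathsf a_i,\mathsf b_i$ for $i\in I$. The map $f$ sends $k_i$ to $k$ and all other points to $\ell$. For each agent $c$, every point has a *$c$-index* in $I\cup\{0\}$:

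- the $c$-index of $k_i$ is $0$ if $c\notin E$ and $kR_c\ell$, and is $i$ otherwise;
- the $a$-index of $\mathsf a_i$ and the $b$-index of $\mathsf b_i$ are $i$;
- all remaining indices, including those of $h$, are $0$.

Two points are $R_c$-related when their $f$-images are $R_c$-related and their $c$-indices agree. Then $f$ and the maps $k\mapsto k_i$ are homomorphisms, and item 3 holds.

For item 1, follow the word from $0_i$, moving from $(j-1)_i$ to $j_i$ at each displayed letter $G'_j$ and otherwise staying in place, with one modification. In case (I), double $X$ and use it to go from $\ell_i$ to $h$ and back. In case (II), use $G'_\ell,X,X',G'_{\ell+1}$ for the steps
$$(\ell-1)_i,\ \mathsf a_i,\ h,\ \mathsf b_i,\ (\ell+1)_i,$$
doubling the letter if $X$ and $X'$ are the same occurrence. The first and last steps are allowed because $b\notin H_\ell$ and $a\notin H_{\ell+1}$. Cut the word at $h$ to obtain $\sigma$ and $\rho$.

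For item 2, we show $g(k)=k_i$ by downward induction. If the edge $(k-1,k)$ is not incident with $\ell$, then reducedness gives an agent $c\in H_k$ whose class at $k$ omits $\ell$. The $c$-index forces $g(k-1)$ and $g(k)$ to have the same subscript. On the edges at $\ell$, in case (I), the $a$-index does the same. In case (II), $g(\ell)$ has the $b$-index $i$ of $g(\ell+1)$ and the non-zero $a$-index of $g(\ell-1)$. Hence $g(\ell)=\ell_i$ and $g(\ell-1)=(\ell-1)_i$. ∎

**Lemma 4.5.** *If $\alpha$ has an acyclic critical type $K$, then $L(\mathcal O)$ lacks the CIP.*

*Proof.* By Lemma 2.5, $K$ is a reduced path. Let $P$ be the generator above which it is critical. Then $K\not\to P$, since $P$ is true and $K$ is false. Apply Lemma 4.4, write $\bar\sigma$ for the reverse of $\sigma$, and put
$$\begin{aligned}
\varphi_0&:=\boxtimes\Big(\mathrm{lab}_B\wedge\big(o\to\textstyle\bigvee_{f(z)=0}s_z\big)\Big)\wedge\bigwedge_{i=1}^3\blacklozenge_\rho(p\wedge s_{n_i}),\\
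\varphi_1&:=\boxtimes(p\to q_1\vee q_2)\wedge\bigwedge_{j=1}^2\blacklozenge_{\bar\sigma}\big(o\wedge[\alpha]\neg q_j\big).
\end{aligned}$$

Suppose both hold at a point. Let $v_1,v_2,v_3$ and $u_1,u_2$ witness their diamonds. Two of the former, say $v_i$ and $v_{i'}$, satisfy the same $q_j$. The type of $(u_j,v_i)$ is false. It is above $P$ by (D1), and it maps to $K$ by Lemma 4.2 followed by $f$. Hence it equals $K$. Lemma 4.2 and Lemma 4.4(2) now give $\lambda(u_j)=0_i$. The same argument gives $\lambda(u_j)=0_{i'}$, a contradiction.

Define $M_0$ and $M_1$ on $B\times T$. Let $J_0=\{1,2,3\}$ and $J_1=\{1,2\}$. In $M_\varepsilon$, let $p$ hold exactly at the points $(n_i,t_0)$ with $i\in J_\varepsilon$. In both models, $(z,t)$ has label $z$ and satisfies $o$ exactly when $f(z)=0$, and $q_j$ holds only at $(n_j,t_0)$. The pair $((0_j,t_0),(n_j,t_0))$ has the false type $K$. By (D2), $M_\varepsilon,(h,t_0)\models\varphi_\varepsilon$.

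Say that subscripts $i,j$ *match* if $i\in J_0\Leftrightarrow j\in J_1$. Let $Z$ relate each $(h,t)$ to itself, and relate points that have matching subscripts and are otherwise identical. Then $Z$ preserves the common variables $p$ and $o$. The sets $J_0$, $J_1$ and their complements each have at least two elements. So, given matching $i,j$ and any $i'$, some permutation of $I$ sends $i$ to $j$ and $i'$ to a matching subscript, and likewise in the other direction. By Lemma 4.4(3), $Z$ is homogeneous. ∎

**Proposition 4.6.** *Suppose that $L(\mathcal O)$ has the CIP. Then all generators of $\alpha$ are reduced paths. If their labels are available, $\alpha$ is the union of the relations $R_\sigma$, where $\sigma$ ranges over their words.*

*Proof.* The first claim follows from Lemmas 4.3 and 2.5. If the labels are available, a false type above a generator would yield a critical type. This is excluded by Lemmas 4.3 and 4.5. ∎

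**Theorem 4.7.** *Over $\mathbf{S5}$, let $\alpha$ be a query operation that is not a finite union of compositions of relations $R_G$ with $G\subseteq\mathsf{Ag}$. If a signature $\mathcal O$ of arbitrary operations contains $\alpha$ and every $R_G$ with $G\neq\emptyset$, then $L(\mathcal O)$ lacks the CIP.*

*Proof.* Suppose it has the CIP. Every non-empty group is available. If $\emptyset$ is a label of a generator of $\alpha$, then by reducedness that generator is $K_\emptyset$. Since $K_\emptyset$ maps to every pattern, it is the only generator, and $\emptyset$ is available through $\alpha$. Proposition 4.6 now contradicts the assumption on $\alpha$. ∎

## 5 Characterization Theorem

It remains to show that interpolation forces the groups occurring in a path to be present individually.

**Lemma 5.1.** *Let $\mathcal O$ be a signature of query operations such that $L(\mathcal O)$ has the CIP. Then every label of a generator of a member of $\mathcal O$ is available.*

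*Proof.* By Proposition 4.6, all generators are reduced paths. Let $K$, with word $G_1\dots G_m$, be a generator of $\alpha\in\mathcal O$, and suppose that $G=G_\ell$ is unavailable. As in the proof of Theorem 4.7, $G\ne\emptyset$.

Let $\mathrm{inv}(q)$ be the conjunction of $q_a\to\Box_aq_a$ and $\neg q_a\to\Box_a\neg q_a$ for $a\in G$. With $\oplus$ denoting exclusive disjunction, put
$$\begin{aligned}
\varphi_0&:=s_0\wedge\langle\alpha\rangle s_m\wedge\boxtimes\Big(\mathrm{lab}_K\wedge\mathrm{inv}(q)\wedge\big(p\leftrightarrow s_\ell\oplus\textstyle\bigoplus_{a\in G}q_a\big)\Big),\\
\varphi_1&:=\boxtimes\Big(\mathrm{inv}(q')\wedge\big(p\leftrightarrow\textstyle\bigoplus_{a\in G}q'_a\big)\Big).
\end{aligned}$$
As in $(*)$, the formula $\varphi_0$ gives a homomorphism $g$ from $K$ with $g(k)\models s_k$. The points $g(\ell-1)$ and $g(\ell)$ are $R_G$-related. They disagree on $p$ by $\varphi_0$ and agree on it by $\varphi_1$. So the formulas are jointly unsatisfiable. Their only common variable is $p$.

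On $K\times Y\times T$, give $(k,i,t)$ the label $k$, and let $q_a$ and $q'_a$ say that $i_a$ is odd. Define $p$ in $M_\varepsilon$ by the equivalence in $\varphi_\varepsilon$. By Lemma 4.1, $\varphi_\varepsilon$ holds at $(0,0,t_0)$ in $M_\varepsilon$, and $p$ is false there in both models. Both models have the following properties.

- If $H\not\supseteq G$, both values of $p$ are $R_H$-reachable from every point, by changing $i_a$ for some $a\in G\setminus H$.
- If $H\supsetneq G$, then $R_H$ preserves $p$. Indeed, it preserves $i_a$ for $a\in G$, and the $R_H$-class of $\ell$ in $K$ is $\{\ell\}$ by reducedness.

We claim that agreement on $p$ is a bisimulation for every $\beta\in\mathcal O$. This is clear if $\beta$ has no generators, since it is then empty. If a generator of $\beta$ has a label $H\not\supseteq G$, Lemma 4.1 shows that every point has $\beta$-successors with both values of $p$.

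Otherwise all labels of generators of $\beta$ include $G$, so $K_G$ maps to each generator. If some label were $G$ itself, its generator would be $K_G$ by reducedness. It would then be the only generator, making $G$ available. Thus all labels properly include $G$, and $\beta$ preserves $p$. Every point has a $\beta$-successor by Lemma 4.1, so the claim holds in this case too. This contradicts the CIP. ∎

**Theorem 5.2.** *Let $\mathcal O$ be a signature of query operations over $\mathbf{S5}$, and let $\mathcal G=\{G\subseteq\mathsf{Ag}\mid R_G\in\mathcal O\}$. The following are equivalent:*

1. *$L(\mathcal O)$ has the CIP;*
2. *every $\alpha\in\mathcal O$ is a finite union of compositions of relations $R_G$ with $G\in\mathcal G$, where the empty union and the empty composition are allowed.*

*In this case $L(\mathcal O)$ and $L_{\mathcal G}$ are equally expressive, and $L(\mathcal O)$ has agent interpolation if and only if $\mathcal G$ is closed under non-empty subsets.*

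*Proof.* Assume item 1. By Lemma 5.1 and Proposition 4.6, every member of $\mathcal O$ is the union of the queries of its generators, which are paths with available labels. In particular $\beta_G=R_G$ for each available $G$, so these labels lie in $\mathcal G$. This gives item 2.

Conversely, item 2 translates each $[\alpha]$ into a conjunction of strings of boxes of $L_{\mathcal G}$, without adding variables. Since $L_{\mathcal G}\subseteq L(\mathcal O)$, the two languages are equally expressive, and Proposition 3.1 gives item 1.

For the last claim, by Proposition 3.1 it suffices to show that the translation through generators adds no agents. Let $a$ belong to a label of a generator $K$ of $\alpha$. Obtain $K^-$ from $K$ by replacing $R_a$ with equality. If $\alpha$ held of the distinguished pair of $K^-$, minimality would give $K\to K^-\to K$. The composite would identify two distinct $R_a$-related points, which is impossible in a core. Hence $\alpha$ depends on $a$. ∎

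**Corollary 5.3.** *Over $\mathbf{S5}$ with $n$ agents, signatures of query operations give exactly $2^{2^n-n}$ languages with the CIP, up to expressive equivalence. The greatest is $L_{\mathcal P(\mathsf{Ag})}$. For a finite signature given by Boolean combinations of conjunctive queries, the CIP is decidable.*

*Proof.* There are $2^{2^n-n}$ families containing the singletons. We check that $G\notin\mathcal G$ makes $\langle R_G\rangle p$ inexpressible in $L_{\mathcal G}$. For $G=\emptyset$, use disjoint unions. Otherwise, take the two models of Lemma 5.1 with $K=K_G$. They are bisimilar for $p$ and every $R_H$ with $H\neq G$, but disagree on $\langle R_G\rangle p$.

For decidability, compute the types. Check that no false type is above a true one, that all generators are paths, and that for each of their labels $G$ some operation has $K_G$ as its only generator. By the proof of Theorem 5.2, these conditions are equivalent to the CIP. ∎

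**Remark 5.4.** Theorem 5.2 does not extend to all first-order operations. Add to $L_{\mathcal P(\mathsf{Ag})}$ the test $x=y\wedge\forall z\,(R_a(x,z)\to z=x)$. Its box is not definable in that language, since the test detects duplicated states. In the proof of Proposition 3.1 for the CIP, a pair in $Z$ has a singleton $a$-class exactly when its components do. So the expanded language still has the CIP.

## 6 Passing to K45 and KD45

Let $\Lambda\in\{\mathbf{K45},\mathbf{KD45}\}$. A $\mathbf{K45}$-frame has transitive Euclidean relations, and a $\mathbf{KD45}$-frame is in addition serial. Operations and validity now refer to $\Lambda$-frames. Consider the existential positive operations
$$E_a(x,y):=\exists z\,(R_a(x,z)\wedge R_a(y,z)),\qquad P_a(x,y):=x=y\wedge R_a(x,x).$$
The relation $E_a$ holds between states with the same non-empty set of $a$-successors, and $P_a$ tests whether $a$ considers the actual state possible. We have $uR_av$ exactly when $uE_av$ and $vR_av$. Put $E_G=\bigcap_{a\in G}E_a$, and let $\mathcal O^*$ consist of the $R_a$, the $P_a$, and the $E_G$ for $G\subseteq\mathsf{Ag}$.

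In this section an $a$-*class* is a class of the partial equivalence relation $E_a$. Join trees and traces are defined as before, and Lemma 2.6 holds with the same proof.

**Theorem 6.1.** *Over $\Lambda$, the language $L(\mathcal O^*)$ has the CIP and is strictly more expressive than $L_{\mathcal P(\mathsf{Ag})}$. If $\mathcal O$ is a signature of existential positive operations containing $R_\emptyset$, and $L(\mathcal O)$ has the CIP, then every formula of $L(\mathcal O)$ is equivalent to one of $L(\mathcal O^*)$.*

*Proof.* For the CIP, repeat the proof of Proposition 3.1 with $A_0=A_1=\mathsf{Ag}$. The frame on $Z$ is a $\Lambda$-frame, with seriality following from bisimilarity. If $u_iE_av_i$ for $i=0,1$, then $(u_0,u_1)$ has an $a$-successor in $Z$, and it is also a successor of $(v_0,v_1)$. So $E_G$, like $P_a$, is computed componentwise, and the projections are bounded morphisms.

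Each $R_G$ is $E_G$ composed with the tests $P_a$ for $a\in G$. For strictness, take two points $u,v$, let every $R_a$ be $\{(u,v),(v,v)\}$, and make all variables false. The points agree on $L_{\mathcal P(\mathsf{Ag})}$ but not on $\langle P_a\rangle\top$.

Now let $\mathcal O$ be as in the last claim, and let $\alpha\in\mathcal O$. Choose a finite set $\mathcal K$ of finite $\mathbf{K45}$-patterns, of least total size, such that on $\Lambda$-frames $\alpha$ is the union of their queries. We show that acyclic members are expressible in $L(\mathcal O^*)$ and that there are no cyclic members.

*Acyclic patterns.* Let $K\in\mathcal K$ have a join tree, rooted at $x$. Put $G(k,k')=\{a\mid kE_ak'\}$, and define recursively
$$\psi_k:=\bigwedge_{a:\,kR_ak}\langle P_a\rangle\top\ \wedge\bigwedge_{k'\text{ child of }k}\langle E_{G(k,k')}\rangle\psi_{k'},$$
adding the conjunct $p$ when $k=y$. A map from $K$ to a $\mathbf{K45}$-frame is a homomorphism exactly when it preserves loops and preserves each $E_a$ along the tree edges. This follows because classes are connected in the tree and $E_a$ is transitive. Hence $\psi_x$ expresses the diamond of the query of $K$, applied to $p$.

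*Completions.* Fix $K\in\mathcal K$. For $\mathbf{K45}$, put $B=K$. For $\mathbf{KD45}$, obtain $B$ from $K$ by repeatedly giving each point $u$ without an $a$-successor a new point $u'$ with $uR_au'$ and $u'R_au'$. Then $B$ is a $\Lambda$-frame of bounded degree, and the classes of $K$ remain classes of $B$. Every homomorphism from $K$ to a $\Lambda$-frame extends to $B$. Minimality has two consequences.

- (a) No other member of $\mathcal K$ maps to $(B,x,y)$, since otherwise $K$ could be omitted.
- (b) Every homomorphism $K\to(B,x,y)$ is an automorphism of $K$.

To see (b), note that the image defines the same query as $K$ on $\Lambda$-frames. If the image contained new points, one of greatest depth could be deleted without changing this query, because seriality supplies its image in any target frame. By minimality, the map is therefore injective with image in $K$.

*Finitely many labels.* Let $d$ bound the sizes of the members of $\mathcal K$, and measure distances without regard to direction. Colour $B$ with finitely many colours so that distinct points within distance $2d$ have different colours and each point of $K$ has a colour of its own. Label each point by the isomorphism type of its rooted coloured ball of radius $d$. There are finitely many labels. Let $\mathrm{lab}$ say that exactly one label holds and that, for each $a$, every pair of labels on an outgoing $a$-edge occurs on an $a$-edge of $B$. Write $s_k$ for the label variable of $k\in K$.

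Suppose $\mathrm{lab}$ holds throughout a model $N$, and let $g:Q\to N$ with $Q\in\mathcal K$. We construct a homomorphism $f:Q\to B$ such that $f(u)$ has the colour prescribed by the label of $g(u)$. In each component of $Q$, choose a rooted spanning tree, and send the root $u$ to a point with the label of $g(u)$. Extend $f$ along the tree, maintaining that at depth $j$ the ball of radius $d-j$ is as prescribed. This is possible because the labels on each edge occur on a corresponding edge of $B$.

For any edge $uR_au'$ of $Q$, the point $f(u)$ now has an $a$-successor with the colour of $f(u')$. That successor and $f(u')$ both lie within distance $d$ of the image of the root, so they coincide. Thus $f$ is a homomorphism.

*Cyclic patterns.* Suppose $K$ is cyclic, and put $\theta:=s_x\wedge\langle\alpha\rangle s_y\wedge[R_\emptyset]\mathrm{lab}$. If $N,w\models\theta$, some $Q\in\mathcal K$ has a homomorphism $g$ to $N$ witnessing the diamond. Its lift $f$ maps $Q$ to $(B,x,y)$. By (a) and (b), $Q=K$ and $f$ is an automorphism. So $gf^{-1}$ satisfies $(*)$.

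Define $\varphi_0$ and $\varphi_1$ as in Lemma 4.3, with this $\theta$ and with $\boxtimes=[R_\emptyset]$. Two points of an $a$-class of $K$ have a common $a$-successor, so $q_a^\varepsilon$ is again constant on the image of each $a$-class. The same sum shows that the formulas are jointly unsatisfiable.

Define their models as before on the $\Lambda$-frame $B\times Y$, using the labels above and giving the points outside $K$ the empty trace. The homomorphism $k\mapsto(k,0)$ shows that $\theta$ holds at $(x,0)$. Permuting the $a$-coordinate separately over each $a$-class of $B$ still gives automorphisms, so the three cases in Lemma 4.3 show that $Z$ is homogeneous. This contradicts the CIP.

All members of $\mathcal K$ are therefore acyclic. Hence $\langle\alpha\rangle p$ is expressible in $L(\mathcal O^*)$, and the claim follows by induction on formulas. ∎

## 7 Conclusion

Over $\mathbf{S5}$ and among query operations, the language of [12] with the empty group is the greatest one with Craig interpolation, and every other such language is obtained, up to expressive equivalence, by omitting groups. Three questions remain. First, over $\mathbf{K45}$ and $\mathbf{KD45}$ we have determined only the greatest language, for existential positive operations and with the global modality present. A full counterpart of Theorem 5.2 is open. Second, Remark 5.4 shows that tests on the frame can preserve interpolation, and it would be useful to know which first-order tests do so. Third, our arguments rely on each operation having finitely many types. They do not classify operations involving transitive closure, such as intersections of common-knowledge relations.
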